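# Limits of Lossless Preselection in gOMP Assisted mOLS

Claude

*Autonomous unpublished manuscript*

**Abstract**—The m²OLS algorithm speeds up multiple orthogonal least squares (mOLS) by choosing its $L$ indices per iteration from a list of the $N$ columns most correlated with the residual. We ask how short this list can be if m²OLS is to reproduce the iterates of mOLS on $K$-sparse signals. Suppose first that there is no noise, the columns have unit norm, and the restricted isometry constant of order $LK+N$ is at most $\delta$. For $L=1$, length $\lfloor(1+\gamma)K\rfloor$ suffices, where $\gamma=\delta^2/(1-\delta^2)^2$. If $\delta^2>2/(K-1)$, any length up to $(1+\gamma)(K-5)$ can lose a signal that OLS recovers. For $L\ge2$ and $K\ge 3L$, no length depending only on $K,L,\delta$ reproduces the iterates. Now take an $m\times n$ Gaussian matrix with normalized columns, with $K=\lfloor m^\alpha\rfloor$, $0<\alpha<1$, $\ln n=m^{o(1)}$ and $2\alpha/(1-\alpha)$ not an integer. The shortest list that reproduces the iterates with high probability, for each fixed signal and noise vector, has length $L+\lfloor 2\alpha/(1-\alpha)\rfloor$ or one more. For $L=1$ without noise we find the length exactly.

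**Index Terms**—Compressive sensing, m²OLS, mOLS, preselection, restricted isometry property, lower bounds

## I. INTRODUCTION

Compressive sensing seeks a vector $x$ with at most $K$ nonzero entries from measurements

$$y=\Phi x+e,$$

where $\Phi\in\mathbb R^{m\times n}$, $m<n$, and $e$ is noise. A search over all supports is too expensive, and $\ell_1$ minimization can be slow for large $n$. The support is therefore often built greedily.

### A. Greedy approaches

Orthogonal matching pursuit (OMP) [3] adds the column most correlated with the residual. Orthogonal least squares (OLS) [4] adds the column that reduces the residual most. Their versions with several indices per iteration are gOMP [5] and mOLS [6]. Mukhopadhyay, Satpathi and Chakraborty [1], [2] combined the last two into m²OLS, in which a gOMP step lists $N$ candidates and an mOLS step keeps $L$ of them. Candidate lists were used earlier, with other second stages, by Chatterjee et al. [10].

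It is proved in [1] that m²OLS recovers $x$ from noiseless data if $\delta_{LK+N}<\sqrt L/(\sqrt{K+L}+\sqrt L)$, and [2] lowers the order to $LK+N-L+1$. For the parent algorithms, Kim et al. [7] obtained the optimal OLS condition $\delta_{K+1}<1/\sqrt K$ for $K\ge4$, and Kim and Shim [8] treated mOLS. Wen et al. [9] obtained the gOMP condition $\delta_{NK+1}<1/\sqrt{K/N+1}$, which puts a true index on the list.

The case for m²OLS is that a short list retains the performance of mOLS. This claim rests on simulations, since the guarantees in [1], [2] are at their best for $N=L$, where the second stage does nothing. The closest theoretical results we know compare OLS with OMP. Soussen et al. [11] separate the two on correlated dictionaries and remark that they should differ little on nearly orthogonal ones. Foucart [12] analyzes OLS as a weak OMP, which controls the size of the correlation of the OLS choice. What matters for m²OLS is the *rank* of that correlation.

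### B. Our contributions in this paper

We call preselection *lossless* if m²OLS and mOLS select the same indices at every iteration.

- For $L=1$, $e=0$ and isometry constant $\delta>\sqrt{2/(K-1)}$, the shortest list that is always lossless has length between $(1+\gamma)(K-5)$ and $(1+\gamma)K$. The lower bound holds even if we only ask m²OLS to recover the signals that OLS recovers (Theorem 4.1).
- For $L\ge2$, $K\ge3L$ and any $\delta>0$, no list length is always lossless. If $\delta>\sqrt{1-1/L}$ and $K$ is large, no list length preserves recovery either (Theorem 4.2).
- For normalized Gaussian matrices with $K\approx m^\alpha$, $\alpha<1$ and $\ln n=m^{o(1)}$, a list of constant length is lossless with high probability, for any fixed $K$-sparse signal and any fixed noise (Theorem 5.1).
- Outside a discrete set of exponents $\alpha$, this constant is optimal to within one index. It is exactly optimal for $L=1$ without noise (Theorem 6.1 and Corollary 6.2).

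## II. PRELIMINARIES

### A. Notation

- $\mathcal H=\{1,\dots,n\}$, and $T$ is the support of $x$. All columns $\phi_i$ have unit norm.
- $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.
- $\delta_s$ is the least $\delta$ such that the Gram matrix of any $s$ or fewer columns has spectrum in $[1-\delta,1+\delta]$.
- $P_S$ projects onto the span of $\Phi_S$, and $P_S^\perp=I-P_S$.
- After $k$ iterations, $T^k$ is the selected set, $x^k$ is the least squares estimate on it, and $r^k=P^\perp_{T^k}y$.
- $g_i^k=\langle\phi_i,r^k\rangle$ and $\rho_i^k=\|P^\perp_{T^k}\phi_i\|$. We call $|g_i^k|$ the *correlation* of $i$ and $|g_i^k|/\rho_i^k$ its *score*, with $0/0=0$. The superscript is dropped when it is clear.

### B. Lemmas

The first lemma is a form of Wielandt's inequality. Similar bounds are used in [12], [13].

**Lemma 2.1.** *Let a symmetric matrix $G$ have unit diagonal and spectrum in $[1-\delta,1+\delta]$, with $\delta<1$. Then $(G^{-1})_{jj}\le1/(1-\delta^2)$. If $v$ vanishes on $W$ and $g=Gv$, then $\|g_W\|^2\le\frac{\delta^2}{1-\delta^2}\|g_{W^c}\|^2$.*

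*Proof:* Comparing eigenvalues gives $(1-\delta^2)G^{-1}\preceq2I-G$, which proves the first claim. It also gives $\|g-(1-\delta^2)v\|\le\delta\|g\|$. Restricting the left side to $W$ yields $\|g_W\|\le\delta\|g\|$. ∎

**Lemma 2.2** (standard, see [15], [16]). *Let $\phi_0,\dots,\phi_n$ be independent and uniform on the unit sphere of $\mathbb R^m$. The following hold with an absolute constant $C$.*

1. *For a fixed vector $v$, a fixed orthogonal projection $P$ of rank $j$, and $\tau\ge1$, with probability at least $1-4e^{-\tau}$,*
$$|\langle\phi_0,v\rangle|\le C\sqrt{\tau/m}\,\|v\|,\qquad \big|\|P\phi_0\|^2-j/m\big|\le C(\sqrt{j\tau}+\tau)/m.$$
2. *With probability at least $1-1/(2n)$, $\delta_s\le C\sqrt{s\ln n/m}$ for all $s$ for which the right side is below one.*
3. *For $s<m$, the off-diagonal entries of the Gram matrix $G$ of $s$ of these vectors have density proportional to $(\det G)^{(m-s-1)/2}$ on $\{G\succ0\}$.*

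## III. THE ALGORITHM

**TABLE I: m²OLS with parameters $L\le N$**

| Step | Operation |
|---|---|
| Initialize | $k=0$, $T^0=\emptyset$, $r^0=y$ |
| While | $k<K$ and $r^k\ne0$ |
| Preselect | $S^{k+1}$: the $N$ unselected indices of largest correlation |
| Identify | $h^{k+1}$: the $L$ indices of largest score in $S^{k+1}$ |
| Update | $T^{k+1}=T^k\cup h^{k+1}$; compute $x^{k+1}$ and $r^{k+1}$; increase $k$ |
| Output | the $K$ entries of largest magnitude of the last estimate |

The score form of the identification step is Lemma 4.1 of [1]. Ties go to the smaller index. Listing all unselected indices gives mOLS. Preselection is therefore lossless exactly when, along the run of mOLS, every chosen index has correlation rank at most $N$. This always holds at the first iteration, where scores equal correlations.

## IV. PRESELECTION UNDER THE RIP WITHOUT NOISE

In this section $e=0$, $0<\delta<1$ and $\gamma=\delta^2/(1-\delta^2)^2$.

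Our examples share a building block. As in the counterexamples of [7], [14], its wrong columns lean toward the sum of the true ones. Let $u$ and the $f_l$ be orthonormal. Let $z_1,\dots,z_s$, $s\ge2$, be unit vectors orthogonal to them that form a regular simplex centered at the origin. For $0<\delta_0<1$ put

$$c^2=\frac{1-\delta_0^2}{s-1},\qquad t_i=cu+\sqrt{1-c^2}\,z_i,\qquad w_l=c_lu+\sqrt{1-c_l^2}\,f_l .$$

The $t_i$ will be true columns, contributing $\sum_i t_i/(sc^2)=u/c$ to $y$.

**Lemma 4.1.** *Consider the columns $t_i,w_l$ with data $u/c$. Parts 1 and 2 assume*

$$0\le c_l\le c,\qquad 1+\sum_l(c_l/c)^2\le(s-1)\frac{\delta_0^2}{1-\delta_0^2}.\tag{1}$$

1. *The Gram matrix has spectrum in $[1-\delta_0,1+\delta_0]$.*
2. *If some $t_i$ and no $w_l$ has been selected, each remaining $t_i$ has a strictly larger score than each $w_l$.*
3. *For arbitrary $c_l\in[0,1)$, if only columns $w_l$ have been selected, then the correlation and score of a remaining column are strictly increasing functions of its coefficient of $u$.*

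*Proof:* See Appendix A. ∎

Each example below has its entire Gram matrix within $\delta$ of the identity, so it can be realized by a square matrix. To obtain $m<n$, append as a diagonal block any wide matrix with unit columns and $\delta_{LK+N}\le\delta$. The new columns have zero correlation with every residual.

*1) A sufficient length for $L=1$:* Assume $\delta_{K+N}\le\delta$ and $N\ge K$. Let OLS choose $j$ at iteration $k+1\le K$. Since $\rho_j^{-2}$ is a diagonal entry of the inverse Gram matrix of $T^k\cup\{j\}$, Lemma 2.1 gives

$$g_i^2\le g_j^2/\rho_j^2\le g_j^2/(1-\delta^2)\quad\text{for all }i.$$

Also $g_j\neq0$, because $\sum_ix_ig_i=\|r^k\|^2>0$.

Suppose $j$ is not listed. Then $N+1$ unselected indices have correlation at least $|g_j|$. Take a set $W$ of $N+1-K$ of them outside $T$. The residual lies in the span of $\Phi_{T\cup T^k}$, the vector $g$ vanishes on $T^k$, and $|T\cup T^k\cup W|\le K+N$. Lemma 2.1 now gives

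$$(N+1-K)g_j^2\le\|g_W\|^2\le\frac{\delta^2}{1-\delta^2}\|g_T\|^2\le\gamma Kg_j^2 .$$

A loss therefore requires $N+1\le(1+\gamma)K$.

*2) A matching example for $L=1$:* Let $K\ge6$ and $\delta^2>2/(K-1)$. Take $\delta_0<\delta$ with $\delta_0^2\ge2/(K-1)$, and put

$$\rho^2=1-\delta_0^2,\quad \gamma_0=\delta_0^2/\rho^4,\quad s=K-2,\quad M=\big\lfloor(K-3)\gamma_0-2/\rho^2\big\rfloor\ge0.$$

Condition (1) holds for $c_0=c$ and $c_1=\dots=c_M=\rho c$. Since $1/\rho^2\le1+\gamma_0$, for $\delta_0$ close enough to $\delta$ we have

$$K-1+M>(1+\gamma_0)(K-5)+1\ge(1+\gamma)(K-5).\tag{2}$$

Let $a,f$ be new orthonormal directions, and add the columns $a$ and $b=\delta_0a+\rho f$. For small $\eta>0$, change $c_1,\dots,c_M$ to $\rho c(1+3\eta)$, and replace $w_0$ by

$$w_0=c(1-\eta)u+\frac{2\eta}{1+2\eta}f+\omega f_0,$$

where $\omega>0$ normalizes the column. At $\eta=0$ the Gram matrix is block diagonal with spectrum in $[1-\delta_0,1+\delta_0]$. For small $\eta$ it is thus within $\delta$ of the identity. Take the $K$-sparse signal given by

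$$y=\Lambda a+\frac{1+2\eta}{\rho}\,b+\frac uc .$$

For large $\Lambda$, both algorithms first select $a$. Then $r^1=(1+2\eta)f+u/c$, and the second iteration sees the following values.

| Column | $w_0$ | $t_1,\dots,t_s$ | $w_1,\dots,w_M$ | $b$ |
|---|---|---|---|---|
| Correlation | $1+\eta$ | $1$ | $\rho(1+3\eta)$ | $\rho(1+2\eta)$ |
| Score | $1+\eta$ | $1$ | $\rho(1+3\eta)$ | $1+2\eta$ |

Choose $\eta$ so that $\rho(1+3\eta)<1$. Then $K-1+M$ columns have larger correlation than $b$. If $N\le K-1+M$, m²OLS selects the wrong column $w_0$ and cannot collect $T$ in $K$ iterations.

OLS selects $b$ and is left with the residual $u/c$. Now the $t_i$ have score $1$, while $w_0$ has score at most $(1-\eta)/\sqrt{1-4\eta^2}<1$. So the third choice is some $t_i$. The strict inequalities of Lemma 4.1(2) persist for small $\eta$, and hence all later choices are true as well. Together with (2), this proves the following theorem.

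**Theorem 4.1.** *Let $L=1$ and $e=0$.*

1. *If $\delta_{K+N}\le\delta$ and $N\ge\lfloor(1+\gamma)K\rfloor$, preselection is lossless for every $K$-sparse signal.*
2. *If $\delta^2>2/(K-1)$ and $1\le N\le(1+\gamma)(K-5)$, there are a matrix with $\delta_{K+N}\le\delta$ and a $K$-sparse signal that OLS recovers and m²OLS does not.*

By [1], a list of length one recovers every $K$-sparse signal when $\delta<1/(\sqrt{K+1}+1)$. For large $K$, raising $\delta$ by a factor of about $\sqrt2$ thus raises the length needed to match OLS from $1$ to more than $K-5$.

*3) An example for $L\ge2$:* Let $K\ge3L$, let $N\ge L$ be arbitrary, and assume

$$(K-2L)\frac{\delta^2}{1-\delta^2}>(L-1)K+L.\tag{3}$$

Put $s=K-2L+1$. Let $M$ be the least multiple of $L$ exceeding $L(K-2)-s$, so that $M+1\le(L-1)K+L$. By (3), condition (1) holds with $c_1=\dots=c_M=c$ for some $\delta_0<\delta$. Put $\rho=\sqrt{1-\delta_0^2}$ and fix $\kappa\in(2,2/\rho)$.

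Take new orthonormal directions $a_1,\dots,a_L$, $a'_1,\dots,a'_{L-1}$, $f$ and $f'_1,\dots,f'_N$. Add the columns $a_i$, $a_i'$ and

$$b=\delta_0a_1+\frac2\Lambda a_1'+\eta z_1+\omega f,\qquad v_l=\frac\kappa\Lambda a'_1+\omega'f'_l\quad(1\le l\le N),$$

where $\omega,\omega'>0$ normalize the columns. Change each $c_l$ to $c(1+\eta')$. We take $\eta>0$ small, then $\eta'>0$ small relative to $\eta^2$, and $\Lambda$ large. By continuity the Gram matrix is within $\delta$ of the identity. The $K$-sparse signal is given by

$$y=\Lambda^2\sum_ia_i+\Lambda\sum_ia_i'+u/c .$$

Both algorithms first select the $a_i$. At the second iteration, correlation and score agree for every column except $b$. They equal $\Lambda$ for $a'_i$ and $\kappa$ for $v_l$, and they are below $2$ for $t_i$ and $w_l$. The column $b$ has correlation $2$ and score $2/\rho$. So mOLS takes the $a_i'$ and $b$. The $v_l$ keep $b$ off the list, so m²OLS takes the $a'_i$ and one $v_l$. Both residuals are now $u/c$, and the $v_l$ have zero correlation from here on.

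For mOLS, the component $\eta z_1$ of $b$ lowers the squared projected norm of every $t_i$ by at least $(1-c^2)\eta^2/(s-1)^2$. It does not affect the $w_l$, whose score is $1+\eta'$. The third iteration therefore takes $L$ of the $t_i$. By Lemma 4.1(2) and continuity, the remaining $t_i$ lead at every later iteration. Thus mOLS recovers $x$ in $2+\lceil s/L\rceil\le K$ iterations.

For m²OLS, as long as the later selections are columns $w_l$, the residual lies in the span of $u$ and the $f_l$, so $b$ has zero correlation. By Lemma 4.1(3), the $w_l$ lead in both correlation and score until all $M$ are taken. Only $L(K-2)-M<s$ selections then remain, and recovery fails.

If (3) does not hold, take any $\delta_0\in(0,\delta)$, omit the $w_l$, set $\eta=0$, and use orthonormal $t_i$ with coefficient one. The first two iterations are unchanged, so the two runs still differ. We have proved the following.

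**Theorem 4.2.** *Let $L\ge2$, $K\ge3L$, $0<\delta<1$ and $e=0$. For every $N\ge L$ there are a matrix with $\delta_{LK+N}\le\delta$ and a $K$-sparse signal for which preselection is not lossless. Under (3), they can be chosen so that mOLS recovers the signal and m²OLS does not. Condition (3) holds for all large $K$ when $\delta>\sqrt{1-1/L}$.*

## V. PRESELECTION FOR GAUSSIAN MATRICES IN THE PRESENCE OF NOISE

From now on the columns of $\Phi$ are independent and uniform on the unit sphere, that is, normalized Gaussian vectors.

**Theorem 5.1.** *For each $L$ there is a constant $C$ with the following property. Let $m<n$ and $L<N\le\ln n$. Fix any $K$-sparse $x$ and any $e\in\mathbb R^m$. Then*

$$\mathbb P(\text{preselection is not lossless})\le\frac1n+K\left(\frac{CK\ln^Cn}{m}\right)^{d/2}\tag{4}$$

*with $d=N-L$. If $L=1$ and $e=0$, then (4) holds with $d=N$.*

No condition is placed on the signal-to-noise ratio or the coefficient sizes, and mOLS need not succeed. For example, $N=\lfloor\ln n\rfloor$ is lossless with probability at least $1-2/n$ once $m\ge C'K\ln^Cn$, with $C'=C'(L)$.

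### A. Proof of Theorem 5.1

We show that a loss forces many correlations to be nearly equal. We then pull these correlations apart in many distinct ways, without changing the earlier iterations and at little cost in probability. Perturbing the randomness in this way is a known route to anticoncentration; see [17].

Put

$$\ell=\ln n,\qquad\mu=m^{-1/2},\qquad\theta=\sqrt{K/m},\qquad\varepsilon=\mu\theta .$$

We write $A\lesssim B$ if $A\le C_0\ell^{C_0}B$ with $C_0$ depending only on $L$. In this proof $o(1)$ denotes a quantity of size $\lesssim\theta$. We may assume that such quantities are below any fixed constant, since otherwise (4) is trivial for large $C$.

A common random rotation of $\Phi$ and $e$ affects neither algorithm. We may therefore take $e=x_0\phi_0$, where $x_0=\|e\|$ and $\phi_0$ is a further independent uniform column that cannot be selected. Then $y=\sum_{i=0}^nx_i\phi_i$. All iterates below are those of mOLS, and $U_k=\{0,\dots,n\}\setminus T^k$.

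**Lemma 5.1.** *With probability at least $1-1/n$, the Gram matrix of any $(L+1)K+N+4$ columns is within $o(1)$ of $I$, and for every $k<K$ reached with $r^k\ne0$,*

$$|g_i^k-x_i|\le o(1)\max_{j\in U_k}|x_j|\qquad(i\in U_k),\tag{5}$$

$$\big|(\rho_i^k)^2-(1-Lk/m)\big|\lesssim\varepsilon\qquad(i\in\mathcal H\setminus T^k).\tag{6}$$

*Proof:* See Appendix A. ∎

*1) A loss forces a near tie:* Work on the event of Lemma 5.1, and suppose the first loss occurs at iteration $k+1$, where $k\ge1$. Let $|g|_{(1)}\ge|g|_{(2)}\ge\cdots$ be the ordered correlations on $\mathcal H\setminus T^k$. Some chosen index $j$ has rank above $N$, so some index $i$ of rank at most $L$ is not chosen. Then $|g_i|\le|g_j|\rho_i/\rho_j$, and (6) gives

$$|g|_{(L)}-|g|_{(N+1)}\lesssim\varepsilon|g|_{(1)}.$$

Let $p,q\in U_k$ carry the largest and second largest values of $|x_i|$. Note that $x_p\ne0$, since $r^k\neq0$. Let $a\in h^k$ maximize $|x^k_a|$, and put $\beta=x_a^k$.

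The vector $r^{k-1}-r^k=P^\perp_{T^{k-1}}\Phi_{h^k}x^k_{h^k}$ has norm at most $L|\beta|$. Its norm is also at least the top score at iteration $k$. Hence $|g_i^{k-1}|\le L|\beta|$ and $|g^k_i|\le2L|\beta|$ for all $i\in\mathcal H$. In particular $\beta\neq0$, because no loss occurs when all correlations vanish.

If the largest $|x_i|$ on $h^k$ exceeds $|x_p|$, then (5) at time $k-1$ bounds it by $2L|\beta|$. Thus

$$\beta\ne0,\qquad|x_a|\le\max\{|x_p|,2L|\beta|\}.\tag{7}$$

By (5) we also have $|g|_{(1)}\le2|x_p|$. So, for a suitable $C_1=C_1(L)$,

$$|g|_{(L)}-|g|_{(N+1)}\le\eta:=C_1\ell^{C_1}\varepsilon\min\{|\beta|,|x_p|\}.\tag{8}$$

Call the $N-L+2=d+2$ indices of ranks $L,\dots,N+1$ the *tied* indices.

List the indices of $\mathcal H\setminus(T^k\cup\{p,q\})$ by decreasing correlation as $i_1,i_2,\dots$. There are $l\in\{0,\dots,L-1\}$ and a reference index $j_*\in\{p,i_{l+d+1}\}$ such that

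$$\big||g_{i_{l+u}}|-|g_{j_*}|\big|\le\eta\qquad(1\le u\le d).\tag{9}$$

Indeed, if $p$ is tied, take $j_*=p$. Otherwise at least $d+1$ consecutive terms of the list are tied.

There are at most $2L$ choices for $l$ and the kind of reference. We fix one of them, and we fix $k$.

*2) Shifts that preserve the first $k$ iterations:* Fix a possible history $\pi=(h^1,\dots,h^k)$. It determines $T^k$, $p$ and $q$, and we may assume $x_p\neq0$. Fix also a *label* $\lambda$, consisting of $i_1,\dots,i_{N+1}$ and the signs of their $g_i$, with zero counted as positive. Let

$$J=\{0,p,q,i_1,\dots,i_{N+1}\}\cup T\cup T^k.$$

This is now a deterministic set. Let $G$ be the Gram matrix of $\Phi_J$. Let $Y$ collect the inner products of the columns outside $J$ with $y$ and with the columns of $T^k$.

Let $\mathcal E$ be the space of symmetric $J\times J$ matrices $E$ that satisfy $Ex_J=0$ and vanish on the diagonal, on the rows of $T^{k-1}$, and on $T^k\times T^k$. Let $\Gamma$ be the coset $G+\mathcal E$. It has two properties.

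First, $(\Gamma,Y)$ determines the inner product of every column with $y$ and with the columns of $T^{k-1}$. It also determines the Gram matrix of $T^k$. By induction on the iterations, it determines whether the history is $\pi$, and in that case it determines $x^k,a,\beta$ and $\eta$.

Second, the columns outside $J$ are uniform and independent of $\Phi_J$. The law of $Y$ given $\Phi_J$ therefore depends only on the Gram matrix of $(\Phi_{T^k},y)$, which is a function of $\Gamma$. By Lemma 2.2(3), given $(\Gamma,Y)$, the matrix $G$ has a density on the affine space $\Gamma$ proportional to

$$f(G)=(\det G)^{(m-|J|-1)/2}\,\mathbf 1\{G\succ0\}.$$

For $i\in\{i_1,\dots,i_{N+1}\}$, define a symmetric matrix $E^{(i)}$ by

$$E_{ia}=1,\qquad E_{ip}=-\frac{x_a}{x_p},\qquad E_{pq}=\frac{x_a}{x_p}\frac{x_i}{x_q},\qquad E_{qa}=-\frac{x_i}{x_q},\tag{10}$$

with all other entries zero. If $x_q=0$, then $x_i=0$ and we read $x_i/x_q$ as $0$. Checking the four nonzero rows shows that $E^{(i)}\in\mathcal E$.

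On $J$ we have $g=G(x-x^k)$. Adding $\tau E^{(i)}$ to $G$ therefore changes $g_i$ by $-\tau\beta$ and $g_q$ by $\tau\beta x_i/x_q$. It changes no other $g_j$, inside or outside $J$.

Let $\nu$ be an integer vector with $Q>\nu_1\ge\dots\ge\nu_d\ge0$. Let $E_\nu$ be the combination of the matrices (10) that raises $|g_{i_{l+u}}|$ by $5\eta\nu_u$ for $1\le u\le d$, and raises each of $|g_{i_1}|,\dots,|g_{i_l}|$ by $5\eta\nu_1$. The directions of these changes are read from the signs in $\lambda$, so $E_\nu$ is a function of $(\Gamma,Y)$.

By (7) and (8), both $\eta/|\beta|$ and $\eta|x_a|/|\beta x_p|$ are $\lesssim\varepsilon$. Also $|x_i|\le|x_q|$ and $N\le\ell$. Hence $\|E_\nu\|_F\lesssim Q\mu\theta$. We can thus choose an integer $Q\le n$ such that, whenever (7) holds,

$$\|E_\nu\|_F\le\mu/\ell,\qquad 1/Q\lesssim\theta.\tag{11}$$

*3) Probability of a near tie:* Let $F_{\pi\lambda}$ be the event that the history is $\pi$, the label is $\lambda$, (7) and (9) hold, and $\|G-I\|\le1/4$. Let $I_{\pi\lambda\nu}$ be the event that the history is $\pi$, the label is $\lambda$, $\beta\ne0$, and

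$$\big||g_{i_{l+u}}|-|g_{j_*}|-5\eta\nu_u\big|\le\eta\qquad(1\le u\le d).$$

Both are events in $(G,Y)$. The increments are nonincreasing along the list, so the shift by $E_\nu$ preserves the label and maps $F_{\pi\lambda}$ into $I_{\pi\lambda\nu}$. The events $I_{\pi\lambda\nu}$ are pairwise disjoint as $(\pi,\lambda,\nu)$ varies.

Condition on $(\Gamma,Y)$ and put $\psi(t)=\ln f(G+t\ell^2E_\nu)$. Lebesgue measure on $\Gamma$ is translation invariant, so $e^{\psi(-1)-\psi(0)}$ has conditional mean at most one. By Markov's inequality,

$$\psi(-1)\le\psi(0)+5\ell^2\tag{12}$$

except with conditional probability $e^{-5\ell^2}$.

On $F_{\pi\lambda}$, the matrix $G_t=G+t\ell^2E_\nu$ satisfies $G_t\succeq I/2$ for $|t|\le1$. By (11),

$$0\ge\psi''(t)=-\frac{m-|J|-1}2\operatorname{tr}\big[(G_t^{-1}\ell^2E_\nu)^2\big]\ge-2\ell^2 .$$

Under (12), this gives $\psi(1)\ge2\psi(0)-\psi(-1)-2\ell^2\ge\psi(0)-7\ell^2$. Concavity then gives $\psi(\ell^{-2})\ge\psi(0)-7$, that is, $f(G+E_\nu)\ge e^{-7}f(G)$. Integrating, we obtain

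$$e^7\,\mathbb P(I_{\pi\lambda\nu})\ge\mathbb P(F_{\pi\lambda})-e^{-5\ell^2}\,\mathbb P(\text{the history is }\pi).$$

There are at least $Q^d/d!\ge(Q/\ell)^d$ vectors $\nu$. There are at most $(2n)^{N+1}n^N\le e^{5\ell^2}$ pairs $(\lambda,\nu)$. Summing over $(\pi,\lambda,\nu)$ and using disjointness gives

$$\sum_{\pi,\lambda}\mathbb P(F_{\pi\lambda})\le(e^7+1)(\ell/Q)^d .$$

Now sum over $k$ and the $2L$ choices in step 1, and add the exceptional probability of Lemma 5.1. By (11), this proves (4) with $d=N-L$.

*4) The case $L=1$, $e=0$:* The tied indices are now the top $N+1\ge3$. Since $x_0=0$, we have $p\in\mathcal H$. By (5) and (8), each tied index satisfies

$$|x_i|\ge|x_p|/2,\qquad\operatorname{sgn}g_i=\operatorname{sgn}x_i.$$

We add these conditions to $F_{\pi\lambda}$. Exclude only $p$ from the list $i_1,i_2,\dots$, and take $l=0$, $d=N$.

In (10), replace the pair $(p,q)$ by $(p',p)$, where $p'$ carries the largest $|x_j|$ in $U_k\setminus\{i,p\}$. At least three indices are tied, so $|x_{p'}|\ge|x_p|/2$ and (11) can still be arranged. The shift now changes only $g_i$ and $g_p$.

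If $p$ is not tied, take $j_*=i_{N+1}$, and step 3 applies unchanged.

If $p$ is tied, take $j_*=p$. Put $\omega_v=|x_{i_v}/x_p|$. The shift $E_\nu$ lowers $\operatorname{sgn}(x_p)g_p$ by $5\eta\sum_v\omega_v\nu_v$. We therefore define $I_{\pi\lambda\nu}$ by

$$\Big||g_{i_u}|-\operatorname{sgn}(x_p)g_p-5\eta\Big(\nu_u+\sum_v\omega_v\nu_v\Big)\Big|\le\eta\qquad(1\le u\le N).$$

The map $I+\mathbf 1\omega^t$ sends every nonzero integer vector to a vector of sup norm at least $1/2$. This is because it preserves differences of coordinates and does not shrink constant vectors. So these events are again disjoint, and step 3 gives (4) with $d=N$. ∎

## VI. A LOWER BOUND FOR GAUSSIAN MATRICES

In this section $L\le N$ and $\alpha\in(0,1)$ are fixed, and

$$m\to\infty,\qquad K=\lfloor m^\alpha\rfloor,\qquad n>m,\qquad\ln n=m^{o(1)}.\tag{13}$$

We keep $\mu,\theta,\varepsilon$ from Section V, while $o(\cdot)$ has its usual meaning.

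**Theorem 6.1.** *Assume (13). If $N-L+1<2\alpha/(1-\alpha)$, or if $N=L=1$, there are deterministic $K$-sparse signals for which, with $e=0$, the probability that preselection is lossless tends to zero.*

### A. Proof of Theorem 6.1

*1) The signal:* Put $D=N-L+1$, and fix a multiple $b\ge N+2$ of $L$. Let $\xi\in\mathbb R^b$ have $L-1$ entries equal to $2$, $D+1$ entries equal to $1$, and all others equal to $1/2$. Let $x$ consist of the consecutive blocks $m^{-t}\xi$, $1\le t\le\lfloor K/b\rfloor$, followed by zeros.

On the event of Lemma 2.2(2), mOLS exhausts the blocks in order. To see this, rescale so that the current block is $\xi$. The unselected coefficients then have norm $O(1)$, so $g_i=x_i+o(1)$ and $\rho_i=1-o(1)$ for all unselected $i$. The remaining indices of the block number a multiple of $L$, and they have the top scores.

*2) Loss at the start of a block:* Consider a block preceded by $j\in[K/2,K]$ columns. Project its columns orthogonally to those $j$ columns, and write the results as $\rho_i\psi_i$ with $\|\psi_i\|=1$. All the $\rho_i$ and $\psi_i$ are independent, and the $\psi_i$ are uniform in dimension $m-j$. Let $R$ be the Gram matrix of the $\psi_i$, and put

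$$\sigma_i=\sum_{i'}R_{ii'}\rho_{i'}\xi_{i'} .$$

When mOLS reaches this block, the rescaled score and correlation of $i$ are $|\sigma_i|$ and $\rho_i|\sigma_i|$. The later blocks add errors of only $O(1/m)=o(\varepsilon)$.

We use two distributional facts, both uniform in $j$.

- Since $1-\rho_i^2$ is $\mathrm{Beta}(j/2,(m-j)/2)$, the variable $(m/\sqrt j)(\rho_i-\sqrt{1-j/m})$ converges in law to $\mathcal N(0,1/2)$.
- By Lemma 2.2(3), the joint density of the off-diagonal entries of $R/\mu$ converges to the standard Gaussian density, uniformly on bounded sets.

Name the indices with $\xi_i=1$ as $*,1,\dots,D$, and fix an index $z$ with $\xi_z=1/2$. Consider the event on which:

- all $\rho_i\ge0.9$, and $\varepsilon\le\rho_i-\rho_*\le2\varepsilon$ for $1\le i\le D$;
- the off-diagonal entries of $R$ other than $R_{1z},\dots,R_{Dz}$ lie in $[-\mu,\mu]$;
- $\varepsilon/8\le\sigma_*-\sigma_i\le\varepsilon/4$ for $1\le i\le D$.

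The first condition has probability bounded away from zero. Given the variables in the first two conditions, the third confines each $R_{iz}/\mu$ to an interval of length at least $\theta/4$ inside a bounded range. So the event has probability at least $c\theta^D$ for some constant $c>0$.

On this event $\sigma_*\ge3/4$, and

$$\rho_i\sigma_i-\rho_*\sigma_*=(\rho_i-\rho_*)\sigma_*-\rho_i(\sigma_*-\sigma_i)\ge\varepsilon/2\qquad(1\le i\le D).$$

Thus $*$ has the $L$th largest score, while $L-1+D=N$ indices have larger correlation. This is a loss.

*3) Many blocks:* The conditional law of $(\rho,R)$ given the preceding columns does not depend on those columns. The events for different blocks are therefore independent. The probability that none occurs is at most $\exp(-c'K\theta^D)$, with $c'>0$. This tends to zero when $D<2\alpha/(1-\alpha)$.

For $N=L=1$, use the blocks $\xi=(1,1+\varepsilon)$ instead. With probability bounded away from zero, $\rho_1,\rho_2\ge0.9$, $|R_{12}|\le\mu$, and $1+0.6\varepsilon\le\rho_1/\rho_2\le1+0.9\varepsilon$. In that case both

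$$\sigma_2-\sigma_1=(1-R_{12})\big(\rho_2(1+\varepsilon)-\rho_1\big)$$

and

$$\rho_1\sigma_1-\rho_2\sigma_2=\rho_1^2-(1+\varepsilon)\rho_2^2+\varepsilon\rho_1\rho_2R_{12}$$

exceed $\varepsilon/20$ for large $m$. Each block then causes a loss with constant probability, whatever the value of $\alpha$. ∎

The right side of (4) tends to zero under (13) when $d>2\alpha/(1-\alpha)$. Combining the two theorems gives the following.

**Corollary 6.2.** *Assume (13), with $2\alpha/(1-\alpha)$ not an integer, and put*

$$N_0=L+\left\lfloor\frac{2\alpha}{1-\alpha}\right\rfloor .$$

*The least fixed $N$ for which the probability of a loss tends to zero, uniformly over deterministic $K$-sparse $x$ and deterministic $e$, is $N_0$ or $N_0+1$. For $L=1$ and $e=0$ it is exactly $\max\{2,N_0\}$.*

Theorem 6.1 concerns the sequence of iterates only. Unlike the examples of Section IV, it does not show a failure of recovery, and its signals have a large dynamic range.

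## VII. CONCLUSION AND FUTURE WORK

We have bounded how far the list of m²OLS can be shortened before the algorithm departs from mOLS. Under an isometry bound alone and without noise, the required length for $L=1$ is asymptotic to $(1+\gamma)K$, for fixed $\delta$ and large $K$. For $L\ge2$ and $K\ge3L$ it is unbounded. For normalized Gaussian matrices in the regime (13), a constant length suffices for each fixed signal and noise vector.

Two gaps remain. Corollary 6.2 leaves one index undecided when $L\ge2$ or noise is present. For $L\ge2$ and $\delta\le\sqrt{1-1/L}$, Theorem 4.2 separates the iterates of the two algorithms but not their outputs.

## APPENDIX A
## PROOF OF LEMMAS

### A. Lemma 4.1

*Proof:* Put $\lambda=sc^2=1-\delta_0^2+c^2$ and $\beta^2=\sum_lc_l^2$. Multiplying (1) by $c^2$ gives $\lambda+\beta^2\le1$. In particular $c^2\le1/s$ and $0\le1-\lambda\le\delta_0^2$.

For part 1, let $G$ be the Gram matrix. Let $G_0$ be the Gram matrix obtained on replacing each $\sqrt{1-c_l^2}$ by $1$. Then $(1-1/s)G_0\preceq G\preceq G_0$.

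On zero-sum combinations of the $t_i$, $G_0$ acts as $1+(1-\lambda)/(s-1)$. On combinations of the $w_l$ with coefficients orthogonal to $(c_l)$, it acts as $1$. What remains is the block

$$\begin{pmatrix}\lambda&\beta\sqrt\lambda\\ \beta\sqrt\lambda&1+\beta^2\end{pmatrix},$$

which has determinant $\lambda$ and trace at most $2$. So all eigenvalues of $G_0$ lie within $\sqrt{1-\lambda}\le\delta_0$ of $1$. The least eigenvalue of $G$ is at least

$$\Big(1-\frac1s\Big)\big(1-\sqrt{1-\lambda}\big)=\frac{(s-1)c^2}{1+\sqrt{1-\lambda}}\ge1-\delta_0 .$$

For part 2, let $k\ge1$ of the $t_i$ be selected. By symmetry the others have a common correlation $g>0$, and their scores are at least $g$. Since $u=\sum_it_i/(sc)$, the correlation of $w_l$ is $(c_l/c)(1-k/s)g\le(1-1/s)g$. Its projected norm is at least $\sqrt{1-1/s}$, so its score is below $g$.

For part 3, let $\tilde u\ne0$ be the projection of $u$ orthogonal to the selected columns. The residual is $\tilde u/c$. A remaining column with coefficient $c'$ of $u$ has correlation $c'\|\tilde u\|^2/c$ and squared projected norm $c'^2\|\tilde u\|^2+1-c'^2$. Both the correlation and the score increase strictly with $c'$. ∎

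### B. Lemma 5.1

*Proof:* Work on the event of Lemma 2.2(2). It gives the claim on Gram matrices, and $|\langle\phi_i,\phi_j\rangle|\lesssim\mu$ for $i\ne j$. Write $P_k=P_{T^k}$ and $\Delta_k=P_k-(Lk/m)I$. For any vector $c$ supported on at most $K+1$ indices of $U_k$, the same event gives

$$\|P_k\Phi c\|\lesssim\theta\|c\|,\qquad\|\Delta_k\Phi c\|\lesssim\theta\|c\|.\tag{14}$$

In particular $\|r^k\|=(1+o(1))\|x_{U_k}\|$.

*1) Leaving out a pair:* Fix $i\ne z$ with $x_z\ne0$ and $|x_i|\le2|x_z|$. Put $\kappa=x_i/x_z$ and $v=\phi_i-\kappa\phi_z$. We claim that, outside an event of probability $1/(2n)$, for all such pairs and whenever $i,z,j\in U_k$,

$$|\langle v,r^k\rangle|\lesssim\mu\|r^k\|,\qquad|\langle v,\Delta_k\phi_j\rangle|\lesssim\varepsilon.\tag{15}$$

Run mOLS with $i$ and $z$ barred from selection. This agrees with the true run as long as neither index is selected. The barred run is a function of $\sigma=\kappa\phi_i+\phi_z$ and the other columns, and we condition on these.

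Write $v=\omega\hat\sigma+\omega'w$, where $\hat\sigma=\sigma/\|\sigma\|$, $w$ is a unit vector orthogonal to $\sigma$, and $0<\omega'\le3$. By rotation invariance, $w$ is conditionally uniform on the unit sphere of $\sigma^\perp$. Since $\langle v,\sigma\rangle=(1-\kappa^2)\langle\phi_i,\phi_z\rangle$, we have $|\omega|\lesssim\mu$ on our event.

Apply Lemma 2.2(1) in $\sigma^\perp$ to the barred run, with $\tau=10\ell$. It gives $|\langle w,h\rangle|\lesssim\mu\|h\|$ for $h=r^k$, for $h=\Delta_k\hat\sigma$, and for $h=\Delta_k\phi_j$ with $j\ne i,z$. It also gives $|\langle w,\Delta_kw\rangle|\lesssim\varepsilon$, because for $k\ge1$ the compression of $P_k$ to $\sigma^\perp$ lies between projections of ranks $Lk-1$ and $Lk$. A union bound covers all $i,z,j,k$.

By (14), $\|\Delta_k\hat\sigma\|$ and $\|\Delta_k\phi_j\|$ are $\lesssim\theta$. This proves (15) for $j\neq i,z$. For $j\in\{i,z\}$, expand $\phi_j$ in the orthonormal pair $\hat\sigma,w$ and use the same bounds.

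*2) Correlations:* Let $z$ carry the largest $|x_z|$ in $U_k$, and put $\zeta=g_z/x_z$. By (15), $|g_i-\zeta x_i|\lesssim\mu\|x_{U_k}\|$ for $i\in U_k$. Substitute this in $\|r^k\|^2=\sum_{i\in U_k}x_ig_i$, and use $\|x_{U_k}\|_1\le\sqrt{K+1}\,\|x_{U_k}\|$. The result is $\zeta=1+o(1)$. Hence

$$|g_i^k-x_i|\lesssim\theta|x_i|+\mu\|x_{U_k}\|,\tag{16}$$

which implies (5).

*3) Projected norms:* Fix $i\in\mathcal H\setminus T^k$ and put $M=\lceil\sqrt K\rceil$. We must show that $|\langle\phi_i,\Delta_k\phi_i\rangle|\lesssim\varepsilon$.

Suppose that for some $t\le k$ there is a nonempty set $Z\subset U_t\setminus\{i\}$ with two properties. Each $z\in Z$ has $x_z\neq0$ and $|x_i|\le2|x_z|$, and the coefficients of

$$u=\frac1{|Z|}\sum_{z\in Z}\frac{x_i}{x_z}\phi_z$$

have squared norm at most $4/M$. Averaging (15) gives

$$|\langle\phi_i-u,\Delta_t\phi_j\rangle|\lesssim\varepsilon\qquad(j\in U_t).\tag{17}$$

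By (14), both $\|\Delta_tu\|^2$ and $|\langle u,\Delta_tu\rangle|\le\|P_tu\|^2+(Lt/m)\|u\|^2$ are $\lesssim\theta^2/M\le\varepsilon$. The coefficients of $\phi_i+u$ have $\ell_1$ norm at most $3$. Therefore

$$|\langle\phi_i,\Delta_t\phi_i\rangle|\le|\langle\phi_i-u,\Delta_t(\phi_i+u)\rangle|+|\langle u,\Delta_tu\rangle|\lesssim\varepsilon.\tag{18}$$

If some $z\in U_k\setminus\{i\}$ has $x_z\ne0$ and $|x_z|\ge\sqrt M|x_i|$, take $Z=\{z\}$ and $t=k$, and we are done. If $k\le M$, the bound on inner products gives $\|P_k\phi_i\|^2\lesssim M\mu^2\lesssim\varepsilon$. Since also $Lk/m\lesssim\varepsilon$, we are done again.

In the remaining case $k>M$, $x_i\ne0$ and $x_0<\sqrt K|x_i|$. At any time $t'<k$, let $X\ge|x_i|$ be the largest magnitude of an unselected coefficient in $\mathcal H$. Then $\|x_{U_{t'}}\|^2\le2KX^2$. By (14) and (16), every unselected $j\in\mathcal H$ has score $|x_j|+o(1)X$. So the index $z$ of top score at iteration $t'+1$ has $|x_z|\ge X/2\ge|x_i|/2$.

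Take $t=k-M$, and let $Z$ consist of these indices for iterations $t+1,\dots,k$. Then (17) and (18) hold at time $t$. To pass from $t$ to $k$, write for $j\in T^k\setminus T^t$

$$\langle\phi_i,P_t^\perp\phi_j\rangle=\Big(1-\frac{Lt}m\Big)\langle\phi_i,\phi_j\rangle-\langle\phi_i-u,\Delta_t\phi_j\rangle-\langle\Delta_tu,\phi_j\rangle .$$

The sum of the squares over these $LM$ indices is $\lesssim M\mu^2+M\varepsilon^2+\|\Delta_tu\|^2\lesssim\varepsilon$. The vectors $P_t^\perp\phi_j$ span the range of $P_k-P_t$, and their Gram matrix is within $o(1)$ of $I$. Hence $\|(P_k-P_t)\phi_i\|^2\lesssim\varepsilon$. Since $L(k-t)/m\lesssim\varepsilon$, (6) follows from (18). ∎
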